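# A Short Proof of the Superlinear Convergence Theorem for the Jian–Tang SQP Feasible Descent Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**—Jian and Tang proved that their SQP feasible descent algorithm for inequality constrained optimization converges superlinearly without strict complementarity. In this paper, a short self-contained proof of that theorem is given. The multiplier of one quadratic program is inserted into the next one, and the resulting inequality shows that the ratio of successive steps tends to zero. Convergence of the whole sequence and its rate then follow together. The hypotheses are twice continuously differentiable functions, linearly independent active gradients, bounded iterates, bounded and uniformly positive definite matrices, and a Dennis–Moré condition. All of them belong to the original theorem, whose second-order sufficiency condition turns out to be unnecessary. For three times continuously differentiable functions, the same inequality gives the quadratic rates when the matrices are Hessians of the Lagrangian.

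**Keywords**—Inequality constrained optimization, SQP, Feasible descent algorithm, Dennis–Moré condition, Superlinear convergence.

## 1. INTRODUCTION

Feasible sequential quadratic programming (SQP) methods keep every iterate in the feasible set and decrease the objective function at every step. Panier and Tits [1,2] showed that these properties are compatible with fast local convergence, using a curve search with a second-order correction of the kind introduced by Mayne and Polak [3]. In [4], Jian and Tang proposed a feasible method that needs one convex quadratic program (QP) and two explicit corrections per iteration. Their main result [4, Theorem 4.3] states that, under a Dennis–Moré condition [5] and certain regularity assumptions, the method converges superlinearly even when strict complementarity fails.

The proof in [4] is organized around an accumulation point $x^*$. The strong second-order sufficiency condition makes $x^*$ an isolated KKT point, and a theorem on isolated accumulation points gives convergence to $x^*$. The active sets of the QPs are then compared with those at $x^*$, and the unit step is shown to be accepted. Finally, the rate is taken from a general theorem on SQP models. The isolation result, the accumulation point theorem and the rate theorem are all quoted from other works.

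The simplest proofs of such rate theorems that we know follow Bonnans [6] and Fernández, Izmailov and Solodov [7]; see also Sarabi [8] and the recent work of Wu, Wang and Hu [9]. They take a sequence already known to converge and apply a stability estimate or an error bound at its limit, which has to be assumed or derived from a second-order condition. The recent elementary analysis of Nurkanović [10] concerns the primal-dual error and rests on a sensitivity theorem for parametric programs.

In this paper, we compare each QP with the preceding one, so that no limit point is needed until the rate has been obtained. The unconstrained case shows the idea. If $H_kd^k=-\nabla f_0(x^k)$, the eigenvalues of $H_k$ are at least $a>0$, and unit steps tending to zero are taken, then the Dennis–Moré condition gives

$$
a\|d^{k+1}\|\le\|\nabla f_0(x^{k+1})\|=o(\|d^k\|).
$$

Lemma 4.2 extends this inequality to the constrained case in three lines. It replaces the isolation result, the accumulation point theorem, the comparison with the optimal active set, and the rate theorem or error bound. Second-order sufficiency is never used. The complete proof consists of Section 2, Proposition 3.1 and Section 4, and it needs only compactness, Taylor's formula and the KKT conditions of a convex QP. Theorem 3.1 and Section 5 are supplements, which recover the global and quadratic convergence results of [4].

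Several ingredients are not ours. The algorithm, its descent estimates and the step size arguments come from [4], and are reproved here in condensed form. The estimate of the new gradient by the old step appears in [5], and Lemma 4.2 is a weak duality computation. Comparing successive steps is classical in the analysis of Newton's method [11], and Robinson [12] used it for SQP under second-order sufficiency and strict complementarity. Lemma 4.3 is a known fact about sequences, see [13]. We are not aware of an earlier proof that combines these ingredients as below, although we have not seen the proof of the rate theorem quoted in [4].

## 2. ALGORITHM AND ITS PROPERTIES

The problem is

$$
\min f_0(x)\quad\text{s.t.}\quad f_j(x)\le0,\quad j\in I=\{1,\dots,m\},\tag{2.1}
$$

and $X\subseteq\mathbb R^n$ is its feasible set. We write $f=(f_1,\dots,f_m)^T$, $g_j=\nabla f_j$ and $L(x,\lambda)=f_0(x)+\lambda^Tf(x)$. For $J\subseteq I$, the vector $f_J$ has entries $f_j$ and the matrix $g_J$ has columns $g_j$, $j\in J$. Put

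$$
I(x,\varepsilon)=\{j\in I:-\varepsilon\le f_j(x)\le0\},\qquad \Gamma_J(x)=\det\big(g_J(x)^Tg_J(x)\big).
$$

**ASSUMPTION A1.** The functions $f_0,\dots,f_m$ are of class $C^1$. At every $x\in X$, the vectors $g_j(x)$ with $j\in I(x,0)$ are linearly independent.

**ALGORITHM A** (Jian and Tang [4]).

**STEP 0.** Choose $x^0\in X$, $\varepsilon_{-1}>0$, $\alpha\in(0,\frac12)$, $\beta\in(0,1)$, $\kappa\in(2,3)$ and a symmetric positive definite matrix $H_0$. Set $k=0$.

**STEP 1.** Let $\varepsilon_k$ be the first number $\varepsilon$ among $\varepsilon_{k-1},\varepsilon_{k-1}/2,\varepsilon_{k-1}/4,\dots$ for which $J=I(x^k,\varepsilon)$ is empty or satisfies $\Gamma_J(x^k)\ge\varepsilon$. Put

$$
I_k=I(x^k,\varepsilon_k),\qquad N_k=g_{I_k}(x^k),\qquad Q_k=N_k(N_k^TN_k)^{-1}.
$$

If $I_k$ is empty, all products containing $Q_k$ are read as zero.

**STEP 2.** Find the solution $d_0^k$ of

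$$
\min\ g_0(x^k)^Td+\tfrac12d^TH_kd\quad\text{s.t.}\quad f_j(x^k)+g_j(x^k)^Td\le0,\quad j\in I_k,\tag{2.2}
$$

and its multiplier $\lambda^k$, extended to $\mathbb R^m$ by zeros. Put $s_k=\|d_0^k\|$ and $h_k=(d_0^k)^TH_kd_0^k$. If $s_k=0$, stop.

**STEP 3.** With $e=(1,\dots,1)^T$, compute

$$
d^k=d_0^k-\delta_kQ_ke,\qquad \delta_k=\frac{s_kh_k}{2|g_0(x^k)^TQ_ke|\,s_k+1},\tag{2.3}
$$

$$
d_1^k=-Q_k\big(s_k^\kappa e+f_{I_k}(x^k+d^k)-f_{I_k}(x^k)-N_k^Td^k\big).\tag{2.4}
$$

**STEP 4.** Put $x^k(\tau)=x^k+\tau d^k+\tau^2d_1^k$. Let $\tau_k$ be the first $\tau$ among $1,\beta,\beta^2,\dots$ for which

$$
x^k(\tau)\in X,\qquad f_0(x^k(\tau))\le f_0(x^k)+\alpha\tau g_0(x^k)^Td^k.\tag{2.5}
$$

**STEP 5.** Set $x^{k+1}=x^k(\tau_k)$, choose a symmetric positive definite $H_{k+1}$, increase $k$ by one and return to Step 1.

We first check that these steps can be carried out.

**PROPOSITION 2.1.** *Let Assumption A1 hold and let $C\subseteq X$ be compact. There is a $\gamma>0$ such that, whenever $x^k\in C$, Step 1 terminates with $\varepsilon_k\ge\min\{\varepsilon_{k-1},\gamma/2\}$, and either $I_k=\emptyset$ or $\det(N_k^TN_k)\ge\gamma$.*

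**PROOF.** There is a $\gamma>0$ such that $\Gamma_J(x)\ge\gamma$ for all $x\in C$ and all nonempty $J\subseteq I(x,\gamma)$. Otherwise, letting $\gamma\to0$ and passing to a subsequence with $J$ fixed and $x\to\bar x\in C$, we would get $J\subseteq I(\bar x,0)$ and $\Gamma_J(\bar x)=0$, contrary to A1. Hence Step 1 accepts every $\varepsilon\le\gamma$, which gives the bound on $\varepsilon_k$. The determinant bound follows from the choice of $\gamma$ if $\varepsilon_k\le\gamma$, and from the test in Step 1 if $\varepsilon_k>\gamma$. ∎

The strictly convex QP (2.2) has the feasible point $d=0$, so it has a unique solution. With $\ell_j^k=f_j(x^k)+g_j(x^k)^Td_0^k$, its KKT conditions are

$$
\nabla_xL(x^k,\lambda^k)=-H_kd_0^k,\qquad \lambda_j^k\ge0,\quad \ell_j^k\le0,\quad \lambda_j^k\ell_j^k=0\quad(j\in I_k).\tag{2.6}
$$

Thus the algorithm stops only at a KKT point of (2.1). Multiplying the first equation by $d_0^k$ gives

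$$
g_0(x^k)^Td_0^k=(\lambda^k)^Tf(x^k)-h_k\le-h_k.\tag{2.7}
$$

Since $N_k^TQ_k$ is the identity and $\delta_k|g_0(x^k)^TQ_ke|\le h_k/2$, we obtain

$$
g_0(x^k)^Td^k\le-\tfrac12h_k,\qquad f_j(x^k)+g_j(x^k)^Td^k=\ell_j^k-\delta_k\quad(j\in I_k).\tag{2.8}
$$

Consequently, as $\tau\downarrow0$,

$$
\begin{aligned}
f_0(x^k(\tau))-f_0(x^k)-\alpha\tau g_0(x^k)^Td^k&\le-\tfrac12(1-\alpha)\tau h_k+o(\tau),\\
f_j(x^k(\tau))&\le(1-\tau)f_j(x^k)-\tau\delta_k+o(\tau),&&j\in I_k,\\
f_j(x^k(\tau))&\le-\varepsilon_k+O(\tau),&&j\in I\setminus I_k.
\end{aligned}\tag{2.9}
$$

If $s_k>0$, all the right-hand sides are negative for small $\tau$, so Step 4 terminates.

## 3. GLOBAL CONVERGENCE

From now on, the algorithm is supposed to generate an infinite sequence, so that $s_k>0$ for all $k$.

**ASSUMPTION A2.** There are $a,b>0$ with $a\|v\|^2\le v^TH_kv\le b\|v\|^2$ for all $v\in\mathbb R^n$ and all $k$.

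By (2.5), (2.8) and A2,

$$
f_0(x^k)-f_0(x^{k+1})\ge\tfrac12\alpha a\,\tau_ks_k^2.\tag{3.1}
$$

**PROPOSITION 3.1.** *Let Assumptions A1 and A2 hold, and let $K$ be a set of indices.*

(i) *If $x^k$ is bounded on $K$, then so are $Q_k$, $d_0^k$, $\lambda^k$, $d^k$ and $d_1^k$.*

(ii) *If the whole sequence $\{x^k\}$ is bounded, then $\bar\varepsilon:=\inf_k\varepsilon_k>0$ and $s_k\to0$.*

(iii) *If $K$ is infinite and $(x^k,s_k)\to(x^*,0)$ along $K$, then $x^*$ is a KKT point, and $\lambda^k$ tends along $K$ to its unique multiplier $\lambda^*$.*

**PROOF.** (i) Proposition 2.1 and Cramer's rule bound $Q_k$, and (2.7) gives $as_k\le\|g_0(x^k)\|$. The other bounds follow from $\lambda^k_{I_k}=-Q_k^T(g_0(x^k)+H_kd_0^k)$, (2.3) and (2.4).

(ii) Proposition 2.1 gives $\varepsilon_k\ge\min\{\varepsilon_{-1},\gamma/2\}$. By (i) and the uniform continuity of the gradients on compact sets, the remainders in (2.9) are uniform in $k$. Suppose that $s_k\ge\sigma>0$ for infinitely many $k$. For these $k$, the numbers $h_k$ and $\delta_k$ are bounded away from zero, and by (2.9) so is $\tau_k$. Then (3.1) forces $f_0(x^k)\to-\infty$, which is impossible for a bounded sequence.

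(iii) By (i), $\lambda^k$ is bounded on $K$. By (2.6) and (2.7), each of its accumulation points $\lambda^*$ satisfies $\nabla_xL(x^*,\lambda^*)=0$, $\lambda^*\ge0$ and $(\lambda^*)^Tf(x^*)=0$. Also $x^*\in X$, and by A1 there is only one such $\lambda^*$. ∎

The next result is [4, Theorem 3.1]. It allows unbounded sequences and is not used later. We reduce it to the bounded case by a familiar trapping argument, of the type used in [14].

**THEOREM 3.1.** *Let Assumptions A1 and A2 hold. Then every accumulation point $x^*$ of $\{x^k\}$ is a KKT point, and a subsequence of $\{(x^k,\lambda^k)\}$ converges to the KKT pair $(x^*,\lambda^*)$.*

**PROOF.** If the conclusion fails, Proposition 3.1(iii) yields a $\sigma>0$ with $\|x^k-x^*\|+s_k\ge2\sigma$ for all $k$. On $K=\{k:\|x^k-x^*\|\le\sigma\}$ we then have $s_k\ge\sigma$, while $d^k$ and $d_1^k$ are bounded. So (3.1) gives a $c>0$ with

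$$
\|x^{k+1}-x^k\|\le c\,\big(f_0(x^k)-f_0(x^{k+1})\big),\qquad k\in K.
$$

The values $f_0(x^k)$ decrease to $f_0(x^*)$. Put $\Phi_k=\|x^k-x^*\|+c(f_0(x^k)-f_0(x^*))$. If $\Phi_k\le\sigma$, then $k\in K$ and $\Phi_{k+1}\le\Phi_k$. Since $\liminf\Phi_k=0$, all large $k$ belong to $K$. Thus $\{x^k\}$ is bounded and $s_k\ge\sigma$ for large $k$, contrary to Proposition 3.1(ii). ∎

## 4. STRONG AND SUPERLINEAR CONVERGENCE

The following hypothesis is Assumption A3 of [4] with its strong second-order sufficiency condition deleted.

**ASSUMPTION A3′.** The functions $f_0,\dots,f_m$ are of class $C^2$ on $X$ (that is, on an open set containing $X$), and $\{x^k\}$ is bounded.

Write $W_k=\nabla^2_{xx}L(x^k,\lambda^k)$, and let $y^k=x^k+d^k+d_1^k$ be the first trial point in Step 4. By Proposition 3.1, $Q_k$, $\lambda^k$ and $W_k$ are bounded and $s_k\to0$. For large $k$, all the expansions below take place in a fixed compact set on which the Hessians are uniformly continuous. Their remainders are therefore uniform in $k$.

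**LEMMA 4.1.** *Let Assumptions A1, A2 and A3′ hold. Then*

$$
d^k=d_0^k+O(s_k^3),\qquad d_1^k=O(s_k^2),\tag{4.1}
$$

$$
f_j(y^k)=\ell_j^k-s_k^\kappa+O(s_k^3)\quad(j\in I_k),\qquad (\lambda^k)^Tf(y^k)=o(s_k^2),\tag{4.2}
$$

$$
\nabla_xL(y^k,\lambda^k)=(W_k-H_k)d_0^k+o(s_k).\tag{4.3}
$$

**PROOF.** The estimates (4.1) follow from $\delta_k\le bs_k^3$ and from Taylor's formula in (2.4). For $j\in I_k$, (4.1) and (2.4) give

$$
f_j(y^k)=f_j(x^k+d^k)+g_j(x^k)^Td_1^k+O(s_k^3)=f_j(x^k)+g_j(x^k)^Td^k-s_k^\kappa+O(s_k^3).
$$

With (2.8), this is the first part of (4.2). The second part follows because $\lambda_j^k\ell_j^k=0$ and $\kappa>2$. For (4.3), expand $\nabla_xL(\cdot,\lambda^k)$ about $x^k$ and use (2.6) and (4.1). ∎

The last hypothesis is the Dennis–Moré condition of [4].

**ASSUMPTION A4.** $\|(W_k-H_k)d^k\|=o(\|d^k\|)$.

By (4.1), this is equivalent to $(W_k-H_k)d_0^k=o(s_k)$.

**THEOREM 4.1.** *Let Assumptions A1, A2, A3′ and A4 hold. Then $\tau_k=1$, that is, $x^{k+1}=y^k$, for all large $k$.*

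**PROOF.** For $j\in I_k$ and large $k$, (4.2) gives $f_j(y^k)<0$, because $\ell_j^k\le0$ and $\kappa<3$. For $j\in I\setminus I_k$, we have $f_j(y^k)\le-\bar\varepsilon+O(s_k)$. So $y^k\in X$ for large $k$.

Taylor's formula, (2.6), (4.1) and A4 give

$$
L(y^k,\lambda^k)-L(x^k,\lambda^k)=-h_k+\tfrac12(d_0^k)^TW_kd_0^k+o(s_k^2)=-\tfrac12h_k+o(s_k^2).
$$

Using first (4.2), and then $(\lambda^k)^Tf(x^k)\le0$, (2.7) and (4.1), we get

$$
f_0(y^k)-f_0(x^k)=(\lambda^k)^Tf(x^k)-\tfrac12h_k+o(s_k^2)\le\tfrac12g_0(x^k)^Td^k+o(s_k^2).
$$

Since $\alpha<\frac12$ and $g_0(x^k)^Td^k\le-\frac12as_k^2$, the right-hand side is at most $\alpha g_0(x^k)^Td^k$ for large $k$. ∎

We come to the central step, in which the constraints of the new QP are weighted by the old multiplier.

**LEMMA 4.2.** *Let Assumptions A1, A2 and A3′ hold. For all large $k$, the vector $\lambda^k$ vanishes outside $I_{k+1}$, and*

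$$
a\,s_{k+1}^2\le\|\nabla_xL(x^{k+1},\lambda^k)\|\,s_{k+1}+(\lambda^{k+1}-\lambda^k)^Tf(x^{k+1}).\tag{4.4}
$$

**PROOF.** If $\lambda_j^k>0$, then $\ell_j^k=0$, so $f_j(x^k)=O(s_k)$. By (4.1), also $f_j(x^{k+1})=O(s_k)$. Since $\varepsilon_{k+1}\ge\bar\varepsilon$, it follows that $j\in I_{k+1}$ once $k$ is large. For these $j$, the constraints of the new QP give $g_j(x^{k+1})^Td_0^{k+1}\le-f_j(x^{k+1})$. Hence, by (2.7) at iteration $k+1$,

$$
\begin{aligned}
h_{k+1}-(\lambda^{k+1})^Tf(x^{k+1})&=-g_0(x^{k+1})^Td_0^{k+1}\\
&=-\nabla_xL(x^{k+1},\lambda^k)^Td_0^{k+1}+\sum_{j\in I}\lambda_j^k\,g_j(x^{k+1})^Td_0^{k+1}\\
&\le\|\nabla_xL(x^{k+1},\lambda^k)\|\,s_{k+1}-(\lambda^k)^Tf(x^{k+1}).
\end{aligned}
$$

Finally, $h_{k+1}\ge as_{k+1}^2$ by A2. ∎

**LEMMA 4.3.** *Let $\{z^k\}$ be a sequence in a Euclidean space whose step lengths $u_k=\|z^{k+1}-z^k\|$ are positive and satisfy $u_{k+1}=o(u_k)$. Then $z^k$ converges to a point $z^*$, and $\|z^k-z^*\|/u_k\to1$.*

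**PROOF.** Eventually $u_{i+1}\le u_i/2$, so $\sum_{i>k}u_i\le2u_{k+1}$ for large $k$. Thus the limit exists, and $\big|\,\|z^k-z^*\|-u_k\big|\le\|z^{k+1}-z^*\|\le2u_{k+1}=o(u_k)$. ∎

The main theorem now follows.

**THEOREM 4.2.** *Let Assumptions A1, A2, A3′ and A4 hold. Then $\{(x^k,\lambda^k)\}$ converges to a KKT pair $(x^*,\lambda^*)$ of (2.1), $\|x^k-x^*\|/s_k\to1$, and*

$$
\|x^{k+1}-x^*\|=o(\|x^k-x^*\|).
$$

**PROOF.** By Theorem 4.1, $x^{k+1}=y^k$ for large $k$. So (4.3), A4 and (4.2) give

$$
\nabla_xL(x^{k+1},\lambda^k)=o(s_k),\qquad (\lambda^k)^Tf(x^{k+1})=o(s_k^2).
$$

Insert these estimates in (4.4), drop the nonpositive term $(\lambda^{k+1})^Tf(x^{k+1})$, and divide by $s_k^2$. The ratio $q_k=s_{k+1}/s_k$ then satisfies

$$
aq_k^2\le o(1)\,q_k+o(1),
$$

and therefore $q_k\to0$. By (4.1), $\|x^{k+1}-x^k\|/s_k\to1$. Lemma 4.3 now shows that $x^k$ converges to a point $x^*$ with $\|x^k-x^*\|/s_k\to1$. Together with $q_k\to0$, this is the asserted rate. Proposition 3.1(iii) gives the KKT property and $\lambda^k\to\lambda^*$. ∎

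Assumptions A1–A4 of [4] imply the hypotheses of Theorem 4.2, and the accumulation point specified there must be the limit $x^*$. Thus [4, Theorem 4.3] is proved in full.

## 5. QUADRATIC CONVERGENCE

Inequality (4.4) also gives the rates in [4, Theorems 5.1 and 5.2]. Define

$$
D(x)=\operatorname{diag}\big(f_j(x)^2,\ j\in I\big),\qquad M(x)=g_I(x)^Tg_I(x)+D(x),\qquad \mu(x)=-M(x)^{-1}g_I(x)^Tg_0(x).
$$

The matrix $M(x)$ is positive definite on $X$. Indeed, if $v^TM(x)v=0$, then $v$ vanishes outside $I(x,0)$ and $g_I(x)v=0$, so $v=0$ by A1. As in [4], the matrices chosen below are assumed to satisfy A2.

**THEOREM 5.1.** *Let Assumptions A1, A2 and A3′ hold, and let $f_0,\dots,f_m$ be of class $C^3$. In each of the following cases, A4 holds, so that Theorem 4.2 applies.*

(i) *If $H_k=\nabla_{xx}^2L(x^k,\lambda^{k-1})$ for $k\ge1$, then $z^k=(x^k,\lambda^{k-1})$ and $z^*=(x^*,\lambda^*)$ satisfy*

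$$
\|z^{k+1}-z^*\|=O\big(\|x^k-x^*\|\,\|z^k-z^*\|\big)=O\big(\|z^k-z^*\|^2\big).
$$

(ii) *If $H_k=\nabla_{xx}^2L(x^k,\mu(x^k))$ for $k\ge1$, then $\|x^{k+1}-x^*\|=O(\|x^k-x^*\|^2)$.*

**PROOF.** Put $\Delta^k=\lambda^k-\lambda^{k-1}$ and $r^k=\nabla_xL(x^{k+1},\lambda^k)$. For large $k$, Lemma 4.2 shows that $\Delta^{k+1}$ vanishes outside $I_{k+1}$. So (2.6) gives $N_{k+1}\Delta^{k+1}_{I_{k+1}}=-H_{k+1}d_0^{k+1}-r^k$. Multiplying by $Q_{k+1}^T$, we obtain

$$
\|\Delta^{k+1}\|=O(s_{k+1}+\|r^k\|).\tag{5.1}
$$

Since $r^k=O(s_k)$ by (2.6) and (4.1), we have $\Delta^k\to0$. In case (i), therefore, $\|W_k-H_k\|=O(\|\Delta^k\|)\to0$. In case (ii), (2.6) gives $\lambda_j^kf_j(x^k)=O(s_k)$ and

$$
M(x^k)\big(\lambda^k-\mu(x^k)\big)=g_I(x^k)^T\nabla_xL(x^k,\lambda^k)+D(x^k)\lambda^k=O(s_k).
$$

As $M^{-1}$ is bounded on compact subsets of $X$, this yields $\|W_k-H_k\|=O(s_k)$. So A4 holds in both cases, and $x^{k+1}=y^k$ for large $k$.

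Let $\rho_k=s_k(s_k+\|W_k-H_k\|)$. For $C^3$ functions the remainder in (4.3) is $O(s_k^2)$, so $r^k=O(\rho_k)$. In the last term of (4.4), the indices with $\lambda_j^k=0$ contribute nonpositive amounts. For the other indices, $f_j(x^{k+1})=O(s_k^\kappa)=O(\rho_k)$ by (4.2). Hence (4.4) and (5.1) give $as_{k+1}^2\le O(\rho_k)(s_{k+1}+\rho_k)$. Solving this inequality and using (5.1) again, we get

$$
s_{k+1}+\|\Delta^{k+1}\|=O(\rho_k).\tag{5.2}
$$

In case (i), $u_k=\|z^{k+1}-z^k\|$ lies between two positive multiples of $s_k+\|\Delta^k\|$ for large $k$. So (5.2) gives $u_{k+1}=O(s_ku_k)$, and Lemma 4.3 turns this into $\|z^{k+1}-z^*\|=O(s_k\|z^k-z^*\|)$. In case (ii), (5.2) gives $s_{k+1}=O(s_k^2)$. Both assertions now follow from $\|x^k-x^*\|/s_k\to1$. ∎

## 6. AN EXAMPLE

The hypotheses of Theorem 4.2 are strictly weaker than those in [4]. In $\mathbb R^2$, take

$$
f_0(x)=\tfrac12x_1^2,\qquad f_1(x)=-x_1,\qquad x^0=(1,0)^T,\qquad H_k=\theta_kE,\quad\theta_k=1+\tfrac1{k+1},
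$$

where $E$ is the identity matrix. Assumptions A1 and A2 hold. If $x^k=(t,0)^T$ with $t>0$, then $d_0^k=(-t/\theta_k,0)^T$, and both $d^k-d_0^k$ and $d_1^k$ are nonnegative multiples of $(1,0)^T$. Together with the descent property, this gives $x^{k+1}=(t',0)^T$ with $0<t'<t$. So the sequence is infinite and A3′ holds. Moreover, $(W_k-H_k)d^k=(1-\theta_k)d^k$, which gives A4.

Theorem 4.2 therefore applies. However, the KKT points fill the line $x_1=0$ and all have multiplier zero. Strict complementarity and second-order sufficiency both fail at each of them.

## 7. CONCLUDING REMARKS

Once the unit step is accepted, the superlinear convergence theorem of Jian and Tang follows from the single inequality (4.4) between consecutive QPs. The curvature that the argument needs is supplied by Assumption A2, which is why no second-order condition at the limit appears. For the same reason, the argument does not replace the results of [6,7], which allow indefinite matrices, and it does not assert that the limit is a local minimizer. One intermediate statement of [4], the convergence of $\{x^k\}$ under strong second-order sufficiency when A4 is not assumed [4, Theorem 4.1(ii)], has been neither used nor reproved.

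## REFERENCES

1. E.R. Panier and A.L. Tits, A superlinearly convergent feasible method for the solution of inequality constrained optimization problems, *SIAM Journal on Control and Optimization* **25**, 934–950, (1987).
2. E.R. Panier and A.L. Tits, On combining feasibility, descent and superlinear convergence in inequality constrained optimization, *Mathematical Programming* **59**, 261–276, (1993).
3. D.Q. Mayne and E. Polak, A superlinearly convergent algorithm for constrained optimization problems, *Mathematical Programming Study* **16**, 45–61, (1982).
4. J.B. Jian and C.M. Tang, An SQP feasible descent algorithm for nonlinear inequality constrained optimization without strict complementarity, *Computers and Mathematics with Applications* **49**, 223–238, (2005).
5. J.E. Dennis and J.J. Moré, A characterization of superlinear convergence and its application to quasi-Newton methods, *Mathematics of Computation* **28**, 549–560, (1974).
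6. J.F. Bonnans, Local analysis of Newton-type methods for variational inequalities and nonlinear programming, *Applied Mathematics and Optimization* **29**, 161–186, (1994).
7. D. Fernández, A.F. Izmailov and M.V. Solodov, Sharp primal superlinear convergence results for some Newtonian methods for constrained optimization, *SIAM Journal on Optimization* **20**, 3312–3334, (2010).
8. E. Sarabi, Primal superlinear convergence of SQP methods in piecewise linear-quadratic composite optimization, arXiv:2007.06187, (2020).
9. Y. Wu, Y. Wang and Y. Hu, On primal superlinear convergence of stabilized sequential quadratic programming, arXiv:2611.36313, (2026).
10. A. Nurkanović, Local convergence results for sequential quadratic programming with complementarity constraints, arXiv:2604.18192, (2026).
11. J.M. Ortega and W.C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, New York, (1970).
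12. S.M. Robinson, Perturbed Kuhn–Tucker points and rates of convergence for a class of nonlinear-programming algorithms, *Mathematical Programming* **7**, 1–16, (1974).
13. E. Cătinaş, A survey on the high convergence orders and computational convergence orders of sequences, *Applied Mathematics and Computation* **343**, 1–20, (2019).
14. P.-A. Absil, R. Mahony and B. Andrews, Convergence of the iterates of descent methods for analytic cost functions, *SIAM Journal on Optimization* **16**, 531–547, (2005).
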